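# Quantum erasure simulation with coherent flags and other zero-capacity resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alhejji showed that an erasure channel can be a mixture of channels whose flag is coherent with the data. We ask which erasure channels such a channel can simulate, given arbitrarily many unassisted uses and a vanishing error. In every finite dimension $d\ge2$, the channel with flag probability $\alpha<1$ and coherence $\eta$ and the erasure channel with transmission probability $\tau=(1-\alpha)^2/(1-\alpha-\eta^2)$ simulate each other. If $\tau\le\frac12$, no better erasure channel can be simulated, and we find the optimal entanglement fidelity for every message dimension. Thus, unlike erasure channels themselves, the zero-capacity channels with $\eta>0$ are strictly improved by coding. The proof combines a direct bound for all channels with a single-letter converse for all antidegradable channels. These bounds also determine the best simulable erasure channel for every qubit-to-qubit channel that has a pure output. For channels in the interior of the antidegradable set, they show that fidelity decays as a power of the message dimension, uniformly in the number of uses.

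## 1 Introduction

An erasure channel either delivers its input or announces that the input was lost. For a space $\mathcal H$ of finite dimension $d\ge 2$, write $\tilde{\mathcal H}=\mathcal H\oplus\mathbb C|e\rangle$ and
$$\mathcal E_q(\rho)=(1-q)\rho+q\operatorname{tr}(\rho)|e\rangle\langle e|.$$
In his study of erasure simulation, Alhejji identified the channels that can occur in a convex decomposition of an erasure channel [1, Sec. 5.5]. Up to the choice of an orthonormal basis $|0\rangle,\dots,|d-1\rangle$ of $\mathcal H$, they are the following.

**Definition 1.1** (Coherently flagged erasure). For $\alpha\in[0,1]$ and $0\le\eta\le\sqrt{\alpha(1-\alpha)}$, let
$$\mathcal M_{\alpha,\eta}(\rho)=\mathcal E_\alpha(\rho)+\eta\big(|e\rangle\langle0|\rho+\rho|0\rangle\langle e|\big).$$

In Ref. [1] these channels appear at the output of a simulation, where measuring the flag removes the coherence at no cost. What is the coherence worth when $\mathcal M_{\alpha,\eta}$ is the resource instead? Our first result answers this. Simulation is meant in the sense of Def. 3.1.

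**Theorem 1.2.** *Let $\alpha<1$ and*
$$\tau=\frac{(1-\alpha)^2}{1-\alpha-\eta^2}.$$
*Then $\mathcal M_{\alpha,\eta}$ and $\mathcal E_{1-\tau}$ simulate each other. If $\tau>\frac12$, then $\mathcal M_{\alpha,\eta}$ has positive quantum capacity. If $\tau\le\frac12$, then it is antidegradable and it simulates $\mathcal E_q$ if and only if $q\ge1-\tau$. In that case, the supremum of the entanglement fidelity for a $D$-dimensional message, over all codes and numbers of uses, is $\tau+(1-\tau)/D$.*

For example, take $\alpha=0.9$ and $\eta^2=0.08$. One use simulates no erasure channel better than $\mathcal E_{0.9}$. Many uses simulate $\mathcal E_{1/2}$, and none better.

The tools behind Thm. 1.2 apply to other channels. Sec. 2 reviews earlier work, and Sec. 3 fixes notation. We prove a direct bound for arbitrary channels in Sec. 4 and a converse for antidegradable channels in Sec. 5. Sec. 6 contains the proof of Thm. 1.2. In Sec. 7 we show that the bounds meet on a class of channels in arbitrary dimensions, which includes the interior of the antidegradable set. Sec. 8 treats all qubit channels with a pure output, and Sec. 9 lists what remains open.

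## 2 Motivation and history

A channel with positive quantum capacity simulates every channel, so simulation is a way of comparing channels whose capacity vanishes. Hastings conjectured that $\mathcal E_q$ with $q\ge\frac12$ cannot simulate a better erasure channel, and proved this for $q=1-1/m$ with $m\in\mathbb N$ [2]. Alhejji proved the exact version for stabilizer encodings and for at most four uses [1].

The conjecture was settled independently by Alhejji, Lordi, Baraskar, Shlosberg and Knill [3], using the Lovász number, and by Ahmed and Smith [4], using fractional extendibility. Ref. [4] also covers qubit amplitude damping. For both families, the answer is the bare transmission probability. The optimal fidelity over zero-capacity erasure channels is the subject of Ref. [5], and we claim no novelty for the case $\eta=0$.

For other antidegradable channels, the available converses are coarser. If a channel is $k$-extendible, its fidelity is at most $1/k+(1-1/k)/D$ for any number of uses [6]. Unless the channel is entanglement breaking, such bounds stay away from zero as $D$ grows. Exponential strong converses were obtained recently [7, 8]. These concern positive rates, whereas here the number of uses may be arbitrarily large compared with $D$.

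Our converse is an operator version of the Hoffman–Lovász eigenvalue bound [9], in the tensor-product form that Friedgut used for intersecting families [10]. We build the operator from an extension of the channel, and then strengthen the bound by analytic continuation to unphysical extensions.

On the direct side, the closest work is the positivity criterion of Siddhu [11] and of Singh and Datta [12]. At a pure input, it compares two numbers, called $t_B$ and $t_E$ below, and gives positive capacity when $t_B>t_E$. The positivity statement in Thm. 1.2 can also be deduced from it. We show that the same numbers matter when the criterion fails: transmission probability $t_B/(t_B+t_E)$ is always achievable. Our estimates are related to those behind port-based teleportation [13] and the convex-split lemma [14].

## 3 Preliminaries

All spaces are finite-dimensional. A channel $\mathcal N$ from $A$ to $B$ is written as $\operatorname{tr}_E V(\cdot)V^*$ for an isometry $V:\mathcal H_A\to\mathcal H_B\otimes\mathcal H_E$. Its adjoint is $\mathcal N^*$. We suppress identity tensor factors. The projector onto the standard maximally entangled vector $|\Phi\rangle$ is $\Phi$.

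**Definition 3.1** (Simulation). $\mathcal N$ *simulates* $\mathcal M$ if $\mathcal M$ is a limit, in diamond norm, of channels $\mathcal R\circ\mathcal N^{\otimes n}\circ\mathcal T$, where $n$ and the channels $\mathcal T,\mathcal R$ are arbitrary.

This is the asymptotically faithful simulation of Refs. [1–3]. It is transitive, and the set of channels that $\mathcal N$ simulates is closed under limits and tensor products.

**Definition 3.2.** Let $F_D(\mathcal N)$ be the supremum of the entanglement fidelity $\operatorname{tr}\big(\Phi\,(\mathrm{id}\otimes\mathcal C)(\Phi)\big)$ over all channels $\mathcal C=\mathcal R\circ\mathcal N^{\otimes n}\circ\mathcal T$ on $\mathbb C^D$. Define
$$r(\mathcal N)=\inf_D F_D(\mathcal N).$$

Neither quantity increases under simulation, and $r(\mathcal N^{\otimes n})=r(\mathcal N)$. The next proposition and Cor. 4.2 show that $\mathcal E_{1-r(\mathcal N)}$ is the best erasure channel that $\mathcal N$ simulates.

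**Proposition 3.3.** *If $q\ge1-r(\mathcal N)$, then $\mathcal N$ simulates $\mathcal E_q$ in every dimension $d$.*

*Proof.* For $D\ge d$, choose $\mathcal C$ with fidelity $F\ge r(\mathcal N)-1/D$. Let $U:\mathbb C^d\to\mathbb C^D$ be a Haar-random isometry. Let $J_U$ be the result of applying $U^*\mathcal C(U\cdot U^*)U$ to half of $\Phi$. The unitary twirl of $\mathcal C$ is the depolarizing channel of fidelity $F$, so $\mathbb E J_U=F\Phi+O(1/D)$ for fixed $d$.

Put $f_U=\operatorname{tr}(J_U\Phi)\le1$ and $e_U=\operatorname{tr}(J_U(\mathbb 1-\Phi))\ge0$. Some $U$ satisfies
$$f_U-\sqrt D\,e_U\ge F-O(D^{-1/2}).$$
For this choice $e_U\to0$, and positivity of $J_U$ gives $J_U-f_U\Phi\to0$.

Encode with $U$, and let the decoder apply $U^*$ on the range of $U$ and output the flag on its complement. Along a subsequence, the resulting channels converge to $\mathcal E_{1-f}$ with $f\ge r(\mathcal N)$. The decoder can raise the erasure probability to $q$. ∎

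We use decoupling in the following form.

**Lemma 3.4.** *Let $\Psi$ be a unit vector on $RBE$, where $R$ has dimension $D$. Suppose that $\langle\Psi',\Psi\rangle=\|\Psi'\|^2=t>0$. Suppose also that the marginal of $\Psi'$ on $RE$ is within $\epsilon$ in trace norm of $\mathbb 1_R/D\otimes\sigma_E$, where $\sigma\ge0$ has trace $t$. Then some decoder on $B$ attains on $\Psi$ a fidelity $F$ with $\sqrt F\ge(t-\sqrt\epsilon)/\sqrt t$.*

*Proof.* By Uhlmann's theorem and the Powers–Størmer inequality, there are an isometry $U$ on $B$ and a purification $\zeta$ of $\sigma$ with $\|U\Psi'-|\Phi\rangle\otimes\zeta\|\le\sqrt\epsilon$. The overlap of $|\Phi\rangle\otimes\zeta$ with $U\Psi$ then has modulus at least $t-\sqrt\epsilon$ and at most $\sqrt{tF}$. ∎

We also need the two-constants theorem [15, Sec. 4.3].

**Lemma 3.5.** *Let $G\subset\mathbb C$ be bounded, open and convex. Let $I\subset G$ be a closed segment of positive length, and let $z_0\in G$. There is $\theta\in(0,1]$ such that, for all $C\ge0$ and $\delta\in(0,1]$, every polynomial $g$ with $|g|\le C$ on $G$ and $|g|\le C\delta$ on $I$ satisfies $|g(z_0)|\le C\delta^\theta$.*

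## 4 A direct bound for arbitrary channels

Fix a unit input vector $\phi$ and let $\Omega=V\phi$. Let $P_B$ and $P_E$ project onto the supports of the marginals of $\Omega$. Denote the ranges of
$$P_B\otimes P_E,\qquad P_B^\perp\otimes P_E,\qquad P_B\otimes P_E^\perp,\qquad P_B^\perp\otimes P_E^\perp$$
by $\mathcal W_0,\mathcal W_B,\mathcal W_E,\mathcal W_{BE}$. The subscript records who can tell with certainty that the input was not $\phi$. For another input vector $\chi$, decompose accordingly:
$$V\chi=\xi_0+\xi_B+\xi_E+\xi_{BE},\qquad t_B=\|\xi_B\|^2,\quad t_E=\|\xi_E\|^2. \tag{4.1}$$

**Theorem 4.1.** *For every channel $\mathcal N$ and all $\phi,\chi$ as above, $r=r(\mathcal N)$ satisfies $(1-r)t_B\le r\,t_E$. In particular, if $t_B>0$, then*
$$r(\mathcal N)\ge\frac{t_B}{t_B+t_E}.$$

We construct a code with an auxiliary register $K$. The receiver attains fidelity close to $t_B$ without $K$ and close to $1-t_E$ with it. We then send $K$ through the best erasure channel that $\mathcal N$ simulates.

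*Proof.* Adding a multiple of $\phi$ to $\chi$ changes neither $t_B$ nor $t_E$. So we may assume that $\chi$ is a unit vector orthogonal to $\phi$. All four components in Eq. (4.1) are then orthogonal to $\Omega$.

*The code.* Fix $D$ and $N$. Use the channel $n=D^2N^2$ times, with the uses labeled by $i=(g,m,l)\in[D^2]\times[N]\times[N]$. Let $\chi^{(i)}$ have $\chi$ at position $i$ and $\phi$ elsewhere. Let $U_g$ run over the $D^2$ Weyl unitaries, and let $\mathcal H_K=\mathbb C^D\otimes\mathbb C^N$. The encoding isometry is
$$\psi\mapsto\frac1{\sqrt n}\sum_i\big(U_g\psi\otimes|m\rangle\big)_K\otimes\chi^{(i)}.$$

Put $a_i=(\mathbb 1_R\otimes U_g)|\Phi\rangle\otimes|m\rangle$. These vectors run $N$ times through an orthonormal basis for $RK$. The operator $\operatorname{tr}_K|a_i\rangle\langle a_j|$ is $1/D$ times a unitary if $i$ and $j$ have the same $m$, and it vanishes otherwise. For $i=j$ it is $\mathbb 1_R/D$.

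For $\xi\perp\Omega$, let $\xi^{(i)}$ have $\xi$ at position $i$ and $\Omega$ elsewhere, and set
$$\Psi[\xi]=\frac1{\sqrt n}\sum_i a_i\otimes\xi^{(i)}.$$
The map $\xi\mapsto\Psi[\xi]$ is an isometry, and the state after the channel is $\Psi[V\chi]$. The marginal of $\Psi[\xi]$ on $RKE^n$ is
$$\frac1n\sum_i|a_i\rangle\langle a_i|\otimes\sigma^{(i)}+\frac1n\sum_{i\ne j}|a_i\rangle\langle a_j|\otimes\gamma^{(i,j)}. \tag{4.2}$$
Here $\sigma^{(i)}$ has $\sigma=\operatorname{tr}_B|\xi\rangle\langle\xi|$ at $i$, while $\gamma^{(i,j)}$ has $\gamma=\operatorname{tr}_B|\xi\rangle\langle\Omega|$ at $i$ and $\gamma^*$ at $j$. All other factors equal $\rho=\operatorname{tr}_B|\Omega\rangle\langle\Omega|$.

For a state $\omega$ and an operator $H$ on its support, Hölder's inequality gives
$$\|H\|_1\le\|H\|_\omega:=\|\omega^{-1/4}H\omega^{-1/4}\|_2 .$$
The associated inner product is multiplicative under tensor products, and in it $\omega$ is orthogonal to every traceless operator.

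*Decoding without $K$.* Take $\xi=\xi_B$. Then $\gamma=0$, and $\sigma-t_B\rho$ is a traceless operator on the support of $\rho$. For fixed $(g,m)$, orthogonality gives
$$\Big\|\frac1N\sum_l\sigma^{(g,m,l)}-t_B\rho^{\otimes n}\Big\|_1\le\frac{\|\sigma-t_B\rho\|_\rho}{\sqrt N}.$$
So Eq. (4.2) is within $O(N^{-1/2})$ of the maximally mixed state on $RK$ tensored with $t_B\rho^{\otimes n}$. Apply Lem. 3.4 with $K$ counted as part of the environment. A decoder on $B^n$ attains fidelity at least $t_B-o(1)$ as $N\to\infty$.

*Decoding with $K$.* Take $\xi=\xi_0+\xi_B+\xi_{BE}$, so that $\|\xi\|^2=1-t_E$, and trace $K$ out of Eq. (4.2). The first sum becomes exactly $\mathbb 1_R/D\otimes\frac1n\sum_i\sigma^{(i)}$.

In the second sum, $\gamma=\operatorname{tr}_B|\xi_0\rangle\langle\Omega|$ is a traceless operator on the support of $\rho$. Group the terms by the unordered pair $\{i,j\}$ and use $\omega=\mathbb 1_R/D\otimes\rho^{\otimes n}$. Different groups are orthogonal. At most $n^2/(2N)$ are nonzero, and each has norm at most $2\|\gamma\|_\rho^2/n$. The second sum therefore has trace norm at most $\sqrt{2/N}\,\|\gamma\|_\rho^2$. By Lem. 3.4, a decoder on $B^nK$ attains fidelity at least $1-t_E-o(1)$.

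*Sending $K$.* By Prop. 3.3, further uses of $\mathcal N$ simulate $\mathcal E_{1-r}$ on $K$. The receiver reads its flag and chooses between the two decoders. Letting $N\to\infty$ gives
$$F_D(\mathcal N)\ge r(1-t_E)+(1-r)t_B.$$
Taking the infimum over $D$ proves the theorem. ∎

**Corollary 4.2.** *In any dimension $d\ge2$, $\mathcal N$ simulates $\mathcal E_q$ if and only if $q\ge1-r(\mathcal N)$. Moreover, the following are equivalent: $r(\mathcal N)>\frac12$; $\mathcal N$ has positive quantum capacity; $r(\mathcal N)=1$.*

*Proof.* For $\mathcal E_q$ with $0<q<1$, orthonormal $\phi,\chi$ give $t_B=1-q$ and $t_E=q$. Hence $r(\mathcal E_q)\ge1-q$, which is also clear for $q\in\{0,1\}$. Monotonicity of $r$ and Prop. 3.3 give the first claim.

If $r(\mathcal N)>\frac12$, then a sufficiently accurate simulation of $\mathcal E_{1-r(\mathcal N)}$ has positive coherent information. So $\mathcal N$ has positive capacity [16]. Positive capacity gives $F_D(\mathcal N)=1$ for all $D$. ∎

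## 5 A converse for antidegradable channels

Let $B'$ be a copy of $B$. An *extension* of $\mathcal N$ is a channel $\mathcal Y$ from $A$ to $BB'$ whose two marginals both equal $\mathcal N$. A channel is antidegradable if and only if it has an extension. For an operator $X$ on $BE$, define a linear map from operators on $BB'$ to operators on $A$ by
$$\Lambda_X(b\otimes b')=V^*(b\otimes\mathbb 1_E)\,X\,(b'\otimes\mathbb 1_E)V.$$

**Definition 5.1** (Exchange operator). A contraction $X$ on $BE$ is an *exchange operator* if $\Lambda_X=\mathcal Y^*$ for some extension $\mathcal Y$. We denote the set of exchange operators by $\mathfrak X$, and its complex affine hull by $\mathfrak X_{\mathbb C}$.

**Lemma 5.2.**

1. *$\mathfrak X$ is convex and closed under adjoints. Every $X\in\mathfrak X_{\mathbb C}$ satisfies $XV=V$.*
2. *Every extension has an exchange operator. If the dilation $V$ is minimal, then $X\mapsto\Lambda_X$ is injective.*
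3. *Let $\Sigma$ swap $B$ and $B'$. If $W$ is an isometry from $E$ to $B'E'$ with $\Sigma WV=WV$, then $W^*\Sigma W$ is a self-adjoint exchange operator.*

*Proof.* (1) Convexity is immediate. Taking the adjoint of $X$ swaps the outputs of $\mathcal Y$. A contraction with $V^*XV=\mathbb 1$ satisfies $XV=V$, and this equation passes to affine combinations.

(2) Let $Y$ be an isometric dilation of $\mathcal Y$. Both marginals equal $\mathcal N$, so
$$J_1:bV\psi\mapsto b_BY\psi,\qquad J_2:bV\psi\mapsto b_{B'}Y\psi$$
preserve inner products on the span of the vectors $bV\psi$. Extend them by zero and take $X=J_1^*J_2$. If $V$ is minimal, these vectors span $\mathcal H_B\otimes\mathcal H_E$, so $\Lambda_X$ determines $X$.

(3) The isometry $Y=WV$ dilates an extension, and $V^*bW^*\Sigma Wb'V=Y^*b_B\Sigma b'_BY=Y^*(b\otimes b')Y$. ∎

**Theorem 5.3.** *Let $\mathcal N$ be antidegradable. Let $\lambda\in[0,1]$, and let $X$ be self-adjoint with $-\lambda\mathbb 1\le X\le\mathbb 1$.*

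1. *If $X\in\mathfrak X$, then $F_D(\mathcal N)\le\dfrac{\lambda+1/D}{1+\lambda}$ for all $D$.*
2. *If $X\in\mathfrak X_{\mathbb C}$, then $r(\mathcal N)\le\dfrac{\lambda}{1+\lambda}$.*
3. *If $VV^*\in\mathfrak X_{\mathbb C}$, then there is $\theta>0$ such that $F_D(\mathcal N)\le D^{-\theta}$ for all $D$.*

*Proof.* Fix a code with $n$ uses, message dimension $D$, decoder $\mathcal R$ and fidelity $F>0$. Let $\Psi$ be the pure state of the reference $R$, the encoder's environment and $B^nE^n$. Put $\Pi=(\mathrm{id}_R\otimes\mathcal R^*)(\Phi)$, so that $0\le\Pi\le\mathbb 1$ and $\langle\Psi,\Pi\Psi\rangle=F$. Consider the polynomial
$$g(X)=\langle\Pi\Psi,X^{\otimes n}\,\Pi\Psi\rangle .$$
We need three estimates for it. First, since $\|\Pi\Psi\|^2\le F$,
$$|g(X)|\le F\quad\text{for every contraction }X. \tag{5.1}$$

Second, let $X\in\mathfrak X$ have extension $\mathcal Y$. Send the encoded state through $\mathcal Y^{\otimes n}$ and decode both outputs, obtaining systems $C$ and $C'$. Let $\Theta$ purify the resulting state on $RCC'$. Expanding $\Pi$ in product operators and using $\Lambda_X=\mathcal Y^*$ at each position gives $g(X)=\langle\Phi_{RC}\Theta,\Phi_{RC'}\Theta\rangle$. Both vectors have squared norm $F$, and $\|\Phi_{RC}\Phi_{RC'}\|=1/D$. Hence
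$$|g(X)|\le F/D\quad\text{for }X\in\mathfrak X. \tag{5.2}$$

Third, suppose that $XV=V$ and $-\lambda\mathbb 1\le X\le\mathbb 1$. A product of numbers in $[-\lambda,1]$ lies in $[-\lambda,1]$, and $X^{\otimes n}\Psi=\Psi$. So $X^{\otimes n}+\lambda\mathbb 1\ge(1+\lambda)|\Psi\rangle\langle\Psi|$, and
$$g(X)\ge(1+\lambda)F^2-\lambda F. \tag{5.3}$$
Eqs. (5.2) and (5.3) prove (1).

For the other parts, we propagate Eq. (5.2) beyond $\mathfrak X$. By Lem. 5.2, there is a self-adjoint $X_0$ in the relative interior of $\mathfrak X$. Let $\mathcal L$ be the real span of $\mathfrak X-X_0$. It is closed under adjoints, and $\mathfrak X_{\mathbb C}=X_0+\mathcal L+i\mathcal L$.

Let $\mathcal U$ be the sum of the eigenspaces of $X_0$ for $\pm1$. If $H\in\mathcal L$, then $X_0\pm sH$ are contractions for small $s>0$. By the parallelogram law, $H$ vanishes on $\mathcal U$, and so does $H^*$. Every element of $\mathfrak X_{\mathbb C}$ is therefore block diagonal for $\mathcal U\oplus\mathcal U^\perp$ and agrees with $X_0$ on $\mathcal U$. Define
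$$\mathcal O=\{X\in\mathfrak X_{\mathbb C}:\|X|_{\mathcal U^\perp}\|<1\}.$$
This is a convex set of contractions, is open in $\mathfrak X_{\mathbb C}$, and contains $X_0$.

We claim that for each $X\in\mathcal O$ there is $\theta>0$, independent of $n$, $D$ and the code, such that
$$|g(X)|\le FD^{-\theta}. \tag{5.4}$$
Write $X-X_0=H_1+iH_2$ with $H_1,H_2\in\mathcal L$. There is $s_0\in(0,1)$ such that, for all $s\in[0,s_0]$, the curve
$$z\mapsto X_0+s(zH_2-z^2H_1)$$
lies in $\mathcal O$ for $|z|<2$ and in $\mathfrak X$ for $z\in[-1,1]$. Apply Lem. 3.5 at $z_0=i$, using Eqs. (5.1) and (5.2). It gives an absolute constant $\theta_1>0$ with
$$|g(X_0+s(X-X_0))|\le FD^{-\theta_1}\qquad(0\le s\le s_0).$$
The map $z\mapsto X_0+z(X-X_0)$ sends a convex complex neighborhood of $[0,1]$ into $\mathcal O$. A second application of Lem. 3.5, with $I=[0,s_0]$ and $z_0=1$, proves Eq. (5.4).

For (2), let $s\in(0,1)$. The operator $(1-s)X+sX_0$ lies in $\mathcal O$ and has spectrum in $[-\lambda_s,1]$, where $\lambda_s=(1-s)\lambda+s$. Eqs. (5.3) and (5.4) give $F_D\le(\lambda_s+D^{-\theta(s)})/(1+\lambda_s)$. Let $D\to\infty$ and then $s\to0$.

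For (3), $\mathcal U$ contains the range of $V$, so $VV^*$ vanishes on $\mathcal U^\perp$ and belongs to $\mathcal O$. Apply Eqs. (5.3) and (5.4) with $\lambda=0$. ∎

Taking $X=X_0$ and $\lambda=1$ recovers the no-cloning bound $r(\mathcal N)\le\frac12$ for all antidegradable channels.

## 6 Erasure channels with coherent flags

For $t\in[0,1]$, let $\mathcal A_t$ be the amplitude damping channel on $\tilde{\mathcal H}$ with Kraus operators $|e\rangle\langle e|+\sqrt t\,\mathbb 1_{\mathcal H}$ and $\sqrt{1-t}\,|e\rangle\langle j|$, $0\le j<d$. The next lemma amounts to a statement about erasure channels; compare Refs. [4, 5]. We include its short proof.

**Lemma 6.1.** *If $r(\mathcal N)\ge t>0$, then $\mathcal N$ simulates $\mathcal A_t$ in every dimension, and $F_D(\mathcal N)\ge t+(1-t)/D$.*

*Proof.* By Prop. 3.3, we may use erasure channels with input space $\tilde{\mathcal H}$, a new flag, and transmission probability $t$. Encode $|e\rangle$ as $|e\rangle^{\otimes n}$. Encode $\psi\in\mathcal H$ as the uniform superposition of the $n$ vectors with $\psi$ at one position and $|e\rangle$ elsewhere. If $k$ carriers survive, inverting the same encoding on those $k$ carriers yields $\mathcal A_{k/n}$. Since $k/n\to t$ in probability, the first claim follows.

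By repetition, $\mathcal N$ also simulates noiseless classical channels. Take $\mathcal H=\mathbb C^D$ and $c=1+(D-1)t$. Encode with the instrument
$$L_j=c^{-1/2}\Big(|e\rangle\langle j|+\sqrt t\sum_{k\ne j}|k\rangle\langle k|\Big),\qquad 0\le j<D.$$
Send its output through $\mathcal A_t$ and send $j$ classically. The decoder maps $|e\rangle$ to $|j\rangle$ and fixes $|k\rangle$ for $k\ne j$. For each $j$, the overall channel has a Kraus operator of trace $\sqrt c$. Its fidelity is thus at least $Dc/D^2=t+(1-t)/D$. ∎

*Proof of Thm. 1.2.* The case $\alpha=0$ is trivial, so let $0<\alpha<1$. Put
$$a=1-\alpha,\qquad\kappa=\eta/\sqrt a,\qquad s_0=\sqrt{\alpha-\kappa^2},\qquad s_j=\sqrt\alpha\quad(j\ge1).$$
Then $\tau=a/(1-\kappa^2)=a/(a+s_0^2)$. A dilation of $\mathcal M_{\alpha,\eta}$, with $\mathcal H_E=\tilde{\mathcal H}$, is
$$V|j\rangle=\sqrt a\,|j,e\rangle+s_j|e,j\rangle+\delta_{j0}\,\kappa|e,e\rangle. \tag{6.1}$$

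Take $\phi=|1\rangle$ and $\chi=|0\rangle$. Both $P_B$ and $P_E$ project onto the span of $|1\rangle$ and $|e\rangle$, so $t_B=a$ and $t_E=s_0^2$. Thm. 4.1 gives $r\ge\tau$. By Cor. 4.2, $\mathcal M_{\alpha,\eta}$ simulates $\mathcal E_{1-\tau}$, and it has positive capacity if $\tau>\frac12$.

For the reverse simulation, $\mathcal A_\tau$ multiplies the data block by $\tau$ and its coherence with the flag by $\sqrt\tau$. Consequently,
$$\mathcal M_{\alpha,\eta}=\mathcal A_\tau\circ\mathcal M_{\kappa^2,\,\kappa\sqrt{1-\kappa^2}}.$$
By Lem. 6.1, $\mathcal E_{1-\tau}$ simulates this channel.

Now suppose that $\tau\le\frac12$. The numbers $\lambda_j=a/s_j^2$ satisfy $\lambda_j\le\lambda_0\le1$. Define
$$W|e\rangle=|e,e\rangle,\qquad W|j\rangle=\sqrt{\lambda_j}\,|j,e\rangle+\sqrt{1-\lambda_j}\,|e,j\rangle.$$
Since $s_j\sqrt{\lambda_j}=\sqrt a$, we have $\Sigma WV=WV$. So the channel is antidegradable, and $X=W^*\Sigma W$ is an exchange operator.

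This operator fixes $|e,e\rangle$. For $0\le i,j<d$ it maps $|i,j\rangle$ to $\sqrt{\lambda_i\lambda_j}\,|j,i\rangle$. On the span of $|j,e\rangle$ and $|e,j\rangle$ it is
$$\begin{pmatrix}0&\sqrt{\lambda_j}\\ \sqrt{\lambda_j}&1-\lambda_j\end{pmatrix}, \tag{6.2}$$
with eigenvalues $1$ and $-\lambda_j$. Thus $X\ge-\lambda_0\mathbb 1$.

As $\lambda_0/(1+\lambda_0)=\tau$, Thm. 5.3(1) gives $F_D\le\tau+(1-\tau)/D$. Lem. 6.1 gives equality. In particular $r=\tau$, and Cor. 4.2 completes the proof. ∎

**Remark 6.2.** If $\eta^2<\alpha(1-\alpha)$, one use cannot simulate $\mathcal E_q$ with $q<\alpha$. In such a simulation, every composite Kraus operator of the successful branch is a multiple of the identity. The resource has the rank-one Kraus operators $s_j|e\rangle\langle j|$, with every $s_j>0$. So the decoder's successful Kraus operators must annihilate $|e\rangle$, and the success probability is at most $1-\alpha$. The gain from $1-\alpha$ to $\tau$ therefore requires coding across uses.

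## 7 Channels with added noise

The direct bound is exact for an antidegradable channel to which noise has been added everywhere, except possibly on part of the output space for one input. Fix a unit input vector $\phi$ and a nonzero projector $P$ on $B$, and define
$$\mathcal S_{\phi,P}(\rho)=\langle\phi|\rho|\phi\rangle\frac{P}{\operatorname{tr}P}+\big(\operatorname{tr}\rho-\langle\phi|\rho|\phi\rangle\big)\frac{\mathbb 1}{d_B}.$$

**Theorem 7.1.** *Let $\mathcal N_0$ be antidegradable, with $\mathcal N_0(|\phi\rangle\langle\phi|)$ supported in the range of $P$. Let $\mathcal N=(1-\epsilon)\mathcal N_0+\epsilon\mathcal S_{\phi,P}$, where $0<\epsilon\le1$. Then*
$$r(\mathcal N)=\frac{\lambda}{1+\lambda},$$
*where $\lambda$ is the least nonnegative number such that $t_B\le\lambda t_E$ for all $\chi$ in Eq. (4.1). If $P=\mathbb 1$, then there is $\theta>0$ with $F_D(\mathcal N)\le D^{-\theta}$ for all $D$.*

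*Proof.* Take $V$ minimal, and note that $P_B=P$. The channel $\mathcal S_{\phi,P}$ has an extension that measures once and prepares two independent copies. The Kraus operators of this extension span
$$\mathcal K=\{L:\mathcal H_A\to\mathcal H_B\otimes\mathcal H_{B'}\mid QL\phi=0\},\qquad Q=\mathbb 1-P\otimes P.$$
The Kraus operators of any extension of $\mathcal N_0$ lie in $\mathcal K$. Mixing the two gives an extension $\mathcal Y$ of $\mathcal N$ whose Kraus operators span $\mathcal K$. In particular $r\le\frac12$, so Thm. 4.1 shows that $\lambda$ exists and that $\lambda\le r/(1-r)\le1$. This is the lower bound.

*A membership criterion.* We claim that a self-adjoint $X$ belongs to $\mathfrak X_{\mathbb C}$ if
$$XV=V\quad\text{and}\quad X(\mathcal W_0\oplus\mathcal W_B)\subseteq\mathcal W_0\oplus\mathcal W_E. \tag{7.1}$$

If $b'P=0$, then $b'\Omega=0$. If $bP=0$, then $b$ annihilates $\mathcal W_0\oplus\mathcal W_E$, which contains $Xb'\Omega$. In either case $\Lambda_X(b\otimes b')\phi=0$. Every operator $cQ$ is a sum of such products, so $\Lambda_X(cQ)|\phi\rangle=0$ for all $c$. The identity $\Lambda_X(b\otimes b')^*=\Lambda_X(b'^*\otimes b^*)$ similarly gives $\langle\phi|\Lambda_X(Qc)=0$.

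Write $\Lambda_X(c)=\sum_kL_k^*cL_k'$. By these two relations, applying the projection $L\mapsto L-QL|\phi\rangle\langle\phi|$ to every $L_k$ and $L_k'$ leaves the sum unchanged. So we may take all of them in $\mathcal K$.

In a basis of $\mathcal K$, the maps $\Lambda_X$ and $\mathcal Y^*$ thus have coefficient matrices, and that of $\mathcal Y^*$ is positive definite. Split the difference of the matrices into self-adjoint parts to get $\Lambda_X-\mathcal Y^*=\Delta_1+i\Delta_2$. Because $XV=V$ and $V^*X=V^*$, the difference vanishes on all $b\otimes\mathbb 1$ and $\mathbb 1\otimes b$. So do $\Delta_1$ and $\Delta_2$.

For small real $s$, each $\mathcal Y^*+s\Delta_j$ is therefore the adjoint of an extension. The map $\Lambda_X$ is a complex affine combination of these, and Lem. 5.2(2) proves the claim.

*Choice of $X$.* By the definition of $\lambda$, there is a linear map $C:\mathcal W_E\to\mathcal W_B$ with $\|C\|^2\le\lambda$ and $C\xi_E=\xi_B$ for all $\chi$. Let $X$ be the identity on $\mathcal W_0\oplus\mathcal W_{BE}$, and on $\mathcal W_B\oplus\mathcal W_E$ let it be
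$$\begin{pmatrix}0&C\\ C^*&\mathbb 1-C^*C\end{pmatrix}.$$
It satisfies Eq. (7.1). A singular value decomposition of $C$ splits it into blocks of the form (6.2) and scalars $0$ or $1$. So $-\lambda\mathbb 1\le X\le\mathbb 1$, and Thm. 5.3(2) gives the upper bound.

If $P=\mathbb 1$, the second condition in Eq. (7.1) is vacuous. Then $VV^*\in\mathfrak X_{\mathbb C}$, and Thm. 5.3(3) applies. ∎

Below, interiors are taken in the affine space of trace-preserving, Hermiticity-preserving maps. An interior antidegradable channel is a proper mixture of an antidegradable channel and the completely depolarizing channel $\mathcal S_{\phi,\mathbb 1}$. This gives the following corollary.

**Corollary 7.2.** *If $\mathcal N$ is in the interior of the set of antidegradable channels, then there is $\theta>0$ such that every code for a $D$-dimensional message has fidelity at most $D^{-\theta}$, however many uses it makes. In particular, $\mathcal N$ simulates no $\mathcal E_q$ with $q<1$.*

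An example is the qubit depolarizing channel $\rho\mapsto(1-p)\rho+p\operatorname{tr}(\rho)\mathbb 1/2$ with $\frac13<p<\frac23$, which is not entanglement breaking.

## 8 Qubit channels with a pure output

A qubit-to-qubit channel that has a pure output has Kraus rank at most three. We consider rank three first.

**Theorem 8.1.** *Let $\mathcal N$ be a qubit-to-qubit channel of Kraus rank three, with bases chosen so that $\mathcal N(|0\rangle\langle0|)=|0\rangle\langle0|$. Put*
$$s=\langle1|\mathcal N(|1\rangle\langle0|)|0\rangle,\qquad q=\langle0|\mathcal N(|1\rangle\langle1|)|0\rangle.$$
*If $|s|^2\le q$, then $r(\mathcal N)=|s|^2/(|s|^2+q)$. Otherwise $r(\mathcal N)=1$.*

*Proof.* With the input written first, the Choi operator $J$ annihilates $|0,1\rangle$. On $|0,0\rangle,|1,0\rangle,|1,1\rangle$ it equals
$$\begin{pmatrix}1&0&\bar s\\0&q&w\\ s&\bar w&1-q\end{pmatrix}$$
for some $w$. This matrix is positive definite, so $q>0$. The choice $\phi=|0\rangle$, $\chi=|1\rangle$ gives $t_B=|s|^2$ and $t_E=q$. Thm. 4.1 and Cor. 4.2 supply the lower bounds.

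A two-qubit state $\rho_{RB}$ has a symmetric extension on $B$ if and only if $\operatorname{tr}\rho_B^2\ge\operatorname{tr}\rho_{RB}^2-4\sqrt{\det\rho_{RB}}$ [17]. For $J/2$ this reads $|s|^2\le q$. So $\mathcal N$ is antidegradable exactly in that range, which settles the case $|s|^2=q$.

If $|s|^2<q$, take $P=|0\rangle\langle0|$. For small $\epsilon>0$, the map $\mathcal N_0=(\mathcal N-\epsilon\mathcal S_{\phi,P})/(1-\epsilon)$ is a channel of the same form and satisfies the same strict inequality. Thm. 7.1 applies with $\lambda=|s|^2/q$. ∎

For example, consider a qubit that relaxes to its ground state for a time $t>0$, with $T_2<2T_1$. Then $q=1-e^{-t/T_1}$ and $|s|=e^{-t/T_2}$.

Up to unitaries before and after, a qubit-to-qubit channel of Kraus rank at most two has a dilation [18, 19]
$$V_{p,q}|0\rangle=\sqrt{1-p}\,|0,0\rangle+\sqrt p\,|1,1\rangle,\qquad V_{p,q}|1\rangle=\sqrt{1-q}\,|1,0\rangle+\sqrt q\,|0,1\rangle. \tag{8.1}$$
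Relabeling basis vectors replaces $(p,q)$ by $(q,p)$ or $(1-p,1-q)$, so we may assume $0\le p\le q\le1-p$. The capacity threshold for these channels is known [19]. The new part of the next theorem is the value of $r$ beyond that threshold when $p>0$.

**Theorem 8.2.** *Let $\mathcal N$ have the dilation (8.1), with $0\le p\le q\le1-p$. If $q<\frac12$, then $r(\mathcal N)=1$. If $p=q=\frac12$, then $r(\mathcal N)=0$. In all other cases,*
$$r(\mathcal N)=\frac{1-p-q}{1-2p}.$$
*Whenever $r=r(\mathcal N)>0$, we have $F_D(\mathcal N)=r+(1-r)/D$.*

*Proof.* Write $V=V_{p,q}$.

*Converse.* Suppose that $q\ge\frac12$. Set $k=(2q-1)/(q-p)\in[0,1]$, or $k=1$ if $p=q=\frac12$. Let $W=V_{p',q'}$ with $p'=pk$ and $q'=(1-p)k$. The identities
$$(1-p)p'=pq',\qquad(1-q)(1-p')=q(1-q')$$
say that $\Sigma WV=WV$.

The exchange operator $X=W^*\Sigma W$ preserves the parity of two-qubit basis vectors. Its even block has trace $2-p'-q'=2-k$ and fixes $V|0\rangle$. Its odd block has trace $p'+q'=k$ and fixes $V|1\rangle$. Its other eigenvalues are therefore $\pm(1-k)$. Thm. 5.3(1) with $\lambda=1-k$ gives the stated upper bounds.

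*Direct part.* If $p=q<\frac12$, the channel is a bit-flip channel with positive capacity. If $q=1-p$, there is nothing to prove. It remains to show that $r\ge(1-p-q)/(1-2p)$ when $p<q<1-p$. This bound exceeds $\frac12$ if $q<\frac12$, so Cor. 4.2 and Lem. 6.1 then give the remaining claims.

We apply Thm. 4.1 to $\mathcal N^{\otimes n}$ with an entangled $\phi$. Define
$$x=|0\rangle\langle1|+\mu|1\rangle\langle0|,\qquad b=\sqrt{\tfrac{1-p}{1-q}}\,|0\rangle\langle1|+\sqrt{\tfrac pq}\,|1\rangle\langle0|,\qquad\mu=\sqrt{\tfrac{p(1-p)}{q(1-q)}}<1.$$
With $Z=|0\rangle\langle0|-|1\rangle\langle1|$ and $\nu=(q-p)/(q(1-q))$, direct calculation gives
$$bV=Vx,\qquad[x,x^*]=\nu(1-p-q)Z,\qquad[b,b^*]=\nu Z. \tag{8.2}$$

For even $n$, let $\hat x$ and $\hat b$ be the sums of $x$ and $b$ over the $n$ positions. Let $|w_m\rangle$ be the normalized symmetric vector with $m$ ones. Then $\hat x$ annihilates $\sum_{m=0}^{n/2}c_m|w_{2m}\rangle$, a spin-squeezed vector [20], where
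$$c_m=(-\mu)^m\Bigg(\prod_{j=0}^{m-1}\frac{2j+1}{2j+2}\cdot\frac{n-2j}{n-2j-1}\Bigg)^{1/2}.$$
Let $\phi$ be its normalization. The product is nonincreasing in $n$ and equals $1$ at $n=2m$. So $c_0=1$ and $|c_m|\le\mu^m$. The expected number of ones in $\phi$ is thus bounded uniformly in $n$, and its one-qubit marginal tends to $|0\rangle\langle0|$.

Put $\Omega=V^{\otimes n}\phi$. By Eq. (8.2), $\hat b\Omega=0$. Hence $\hat bP_B=0$ and $\hat b^*\Omega\in\mathcal W_B$. Also $(V^{\otimes n})^*\hat b^*\Omega=\hat x^*\phi$. For $\chi=\hat x^*\phi/\|\hat x^*\phi\|$, the Cauchy–Schwarz inequality gives
$$t_B\ge\frac{\|\hat x^*\phi\|^2}{\|\hat b^*\Omega\|^2}=\frac{\langle\phi,[\hat x,\hat x^*]\phi\rangle}{\langle\Omega,[\hat b,\hat b^*]\Omega\rangle}.$$
Both commutators are sums of one-qubit operators. After division by $n$, the numerator tends to $\nu(1-p-q)$ and the denominator to $\nu(1-2p)$. Since $t_B+t_E\le1$, Thm. 4.1 gives $r(\mathcal N)=r(\mathcal N^{\otimes n})\ge t_B$. Let $n\to\infty$. ∎

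## 9 Concluding remarks

We have classified, up to simulation, the channels that occur in convex decompositions of erasure channels. We have also computed the best simulable erasure channel for the classes in Secs. 7 and 8.

Combining these resources brings no further gain when they are antidegradable. Each upper bound came from a self-adjoint contraction in $\mathfrak X_{\mathbb C}$, and tensor products of such operators serve for the product channel. Thm. 5.3 therefore gives $r(\mathcal N_1\otimes\cdots\otimes\mathcal N_k)=\max_jr(\mathcal N_j)$ for any antidegradable channels covered by Thms. 1.2, 7.1, 8.1 and 8.2.

Two questions are left open.

1. (**Exact simulation**) Our codes make a small error even when no erasure is announced. Can $\mathcal M_{\alpha,\eta}$ approach transmission probability $\tau$ with simulations that are exact in the sense of Ref. [1]? The converse applies to them, but the direct bound does not.

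2. (**The remaining boundary**) For a general channel on the boundary of the antidegradable set, we do not know whether Thm. 4.1, applied to tensor powers, meets Thm. 5.3(2). A simple case not covered here is the qubit depolarizing channel at $p=\frac13$.
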